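# Generalized Quasi-Variational Inequalities with Unbounded Pseudomonotone or Quasimonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonempty compact convex set in a locally convex Hausdorff space $E$, and let $S:X\to2^X$ be upper semicontinuous with nonempty closed convex values. Let $T:X\to 2^{E'}$ have nonempty weak\*-compact convex values, be pseudomonotone in the sense of Brezis, and be upper semicontinuous along segments. No boundedness of $T(X)$ is assumed. Write $V$ for the set of those $y$ for which some $w\in T(y)$ satisfies $\langle w,y-x\rangle\le0$ for all $x\in S(y)$. It is shown that the closure of $V$ contains a continuum joining a solution of the ordinary variational inequality on $X$ to a fixed point of $S$. In particular, the generalized quasi-variational inequality is solvable when $V$ is closed. This contains the monotone and the nonmonotone theorems of Shih and Tan, and a coercive version contains theorems of Chowdhury and Tan. A parallel result is obtained for quasimonotone operators that are lower semicontinuous along segments. Among weak\* lower semicontinuous operators with nonempty values, the monotone theorem of Shih and Tan is shown to hold exactly for the quasimonotone ones.

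## 1

Throughout, $E$ is a locally convex Hausdorff topological vector space, $E'$ is its dual, and $X\subset E$ is a nonempty convex set. Scalars are real; in the complex case one takes real parts of all pairings. For maps $S:X\to2^X$ and $T:X\to2^{E'}$, put
$$V:=\{y\in X:\text{ there is } w\in T(y) \text{ with }\langle w,y-x\rangle\le0\text{ for all }x\in S(y)\}.$$
The generalized quasi-variational inequality (GQVI) of Chan and Pang [8] asks for a fixed point of $S$ that lies in $V$. The case $S\equiv X$ is the *ordinary variational inequality*.

Shih and Tan [17] solved the GQVI for compact $X$ and upper semicontinuous $S$ with nonempty closed convex values, in two situations. In their Theorem 1, $T$ is monotone and weak\* lower semicontinuous along lines, and the set
$$\Sigma_1:=\Big\{y\in X:\sup_{x\in S(y)}\ \sup_{u\in T(x)}\langle u,y-x\rangle>0\Big\}$$
is open. In their Theorem 3, $T$ is strongly upper semicontinuous with compact convex values, and $V$ is closed. Extensions of the nonmonotone results were given by Kim [13] and Kum [15].

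The work closest to ours is that of Chowdhury and Tan [10]; see also [9]. They treat operators that are pseudomonotone in the sense of Brezis [3] and upper semicontinuous on polytopes, on a paracompact set $X$ under a coercivity condition. Their proof, like that of [17], multiplies $T$ by a member of a partition of unity. This can destroy pseudomonotonicity (Example 1), and they require either that $T(X)$ be strongly bounded or that $T$ be "strongly pseudomonotone," meaning that it remains pseudomonotone after every such multiplication. Another line of work assumes lower semicontinuity of $S$ as well: see Aussel and Cotrina [1] for quasimonotone operators, and Kanzow and Steck [12] for bounded pseudomonotone operators and Mosco continuous constraints.

We replace the partition of unity by finitely many boxes whose faces lie in separating hyperplanes, so that $T$ is never multiplied by anything. This gives a general principle (Theorem 1), with three consequences.

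- Theorem 2, the main result, contains Theorems 1 and 3 of [17]. It removes from [10] the boundedness of $T(X)$, the strong pseudomonotonicity and the paracompactness, and it needs continuity of $T$ only along segments. It yields a continuum in the closure of $V$ without any closedness hypothesis on $V$. Such a hypothesis is needed only to obtain an exact solution, and for that purpose it cannot be omitted (Example 2).
- Theorem 3 is the counterpart for quasimonotone operators, under the continuity assumption of [17, Theorem 1].
- Theorem 4 shows that, for compact $X$ and weak\* lower semicontinuous $T$, quasimonotonicity is necessary and sufficient for openness of $\Sigma_1$ to guarantee the conclusion of [17, Theorem 1] for all $S$.

We use three classical results, due respectively to Fan [11] and Browder [6], to Kneser [14], and to the theory of continua [16, §47].

**Theorem A.** *Let $F\subset E$ be nonempty, compact and convex, and let $Q:F\to2^F$. Suppose that $y\notin\operatorname{co}Q(y)$ for all $y\in F$ and that $\{y\in F:x\in Q(y)\}$ is open in $F$ for all $x\in F$. Then $Q(y)=\emptyset$ for some $y\in F$.*

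**Theorem B.** *Let $W$ be a nonempty compact convex set in a Hausdorff topological vector space and $C$ a nonempty convex set. If $f:W\times C\to\mathbb R$ is lower semicontinuous and convex in the first variable and concave in the second, then $\min_W\sup_Cf=\sup_C\min_Wf$.*

**Theorem C.** *If no component of a compact Hausdorff space meets both of two closed sets $Y_0$ and $Y_1$, then the space is the union of two disjoint compact sets containing $Y_0$ and $Y_1$, respectively.*

## 2

A *polytope* is the convex hull of a nonempty finite set, and a *continuum* is a nonempty compact connected set. We write $(y,x]:=\{y+t(x-y):0<t\le1\}$. Closures and interiors of subsets of $X$ are relative to $X$.

A set-valued map is *upper semicontinuous* if, for each open set $O$, the points whose image is contained in $O$ form an open set. It is *lower semicontinuous* if the points whose image meets $O$ always form an open set. We call $S:X\to2^X$ a *constraint map* if it is upper semicontinuous and its values are nonempty, convex, bounded, and closed in $X$.

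The following lemma supplies the boxes.

**Lemma 1.** *Let $S$ be a constraint map, $K\subset X$ compact, $y_0\in K$ a point with $y_0\notin S(y_0)$, and $U$ a neighborhood of $y_0$ in $X$. There are $q_0,\dots,q_m\in E'$ such that every $y\in K$ with $\max_k|\langle q_k,y-y_0\rangle|\le1$ belongs to $U$ and satisfies*
$$\langle q_k,x-y_0\rangle<-1\qquad\text{for all }x\in S(y),\quad k=0,\dots,m.$$

*Proof.* By the Hahn–Banach theorem there is $p\in E'$ with $\langle p,x-y_0\rangle<-1$ on $S(y_0)$. The set
$$U':=\{y\in U:\langle p,x-y_0\rangle<-1\text{ for all }x\in S(y)\}$$
is a neighborhood of $y_0$. The weak topology and the given topology agree on $K$. Hence there are $r_1,\dots,r_m\in E'$ such that $U'$ contains every $y\in K$ with $\max_k|\langle r_k,y-y_0\rangle|\le1$.

The open sets
$$\{y\in X:|\langle r_k,x-y_0\rangle|<n\text{ for all }x\in S(y)\text{ and all }k\},\qquad n=1,2,\dots,$$
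increase and cover $X$. One of them, say the one with $n=b$, contains $K$. Put
$$q_0:=(1+2b)p,\qquad q_k:=q_0+2r_k\quad(1\le k\le m).$$
Let $y\in K$ satisfy $\max_k|\langle q_k,y-y_0\rangle|\le1$. Since $r_k=(q_k-q_0)/2$, we have $y\in U'$. For $x\in S(y)$ it follows that $\langle q_k,x-y_0\rangle<-(1+2b)+2b=-1$. $\square$

No point $y$ as in the lemma is fixed by $S$. In particular, the fixed points of $S$ in $K$ form a closed set.

**Theorem 1.** *Let $S$ be a constraint map on $X$, let $K\subset X$ be nonempty and compact, and let $L\subset X$ be a polytope. Suppose that $P:X\to2^X$ has the following properties:*

*(P1) $y\notin\operatorname{co}P(y)$ for all $y\in X$;*

*(P2) for each polytope $F\subset X$ and each $x\in F$, the set $\{y\in F:x\in P(y)\}$ is open in $F$;*

*(P3) if $x\in X$ and $y$ lies in the closure of $\{z\in K:P(z)\cap(y,x]=\emptyset\}$, then $x\notin P(y)$;*

*(P4) for each $y\in X\setminus K$ there is $x\in L\cap S(y)$ with $P(y)\cap(y,x]\ne\emptyset$.*

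*Then the closure of*
$$V_P:=\{y\in X:P(y)\cap(y,x]=\emptyset\text{ for all }x\in S(y)\}$$
*contains a continuum which contains both a fixed point of $S$ and a point $y$ with $P(y)=\emptyset$.*

*Proof.* Let $M:=\{y\in X:P(y)=\emptyset\}$. By (P4), $M\subset V_P\subset K$, and by (P3), $M$ is closed. Assume that the conclusion fails. By Theorem C,
$$\overline{V_P}=A\cup B,$$
where $A$ and $B$ are disjoint and compact, $M\subset B$, and $B$ contains no fixed point of $S$. We reach a contradiction in three steps.

**Step 1.** *Construction of finitely many affine constraints.*

Apply Lemma 1 at each point of $B$, with $U=X\setminus A$. Compactness of $B$ gives finitely many points $y_j\in B$, with functionals $q_{jk}$, such that the open sets $\{\rho_j<1\}$ cover $B$, where
$$a_{jk}(y):=\langle q_{jk},y-y_j\rangle,\qquad\rho_j:=\max_k|a_{jk}|.$$
If $B$ is empty, no points are chosen. Let $\rho$ be the minimum of the constant $2$ and the functions $\rho_j$. Then $\rho$ is continuous, and
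$$\rho<1\ \text{ on }B,\qquad\rho>1\ \text{ on }A.\tag{1}$$

The set
$$G:=\{y\in X:\ a_{jk}<-1\text{ on }S(y)\text{ for all }(j,k)\text{ with }\rho_j(y)\le1\}$$
is open by upper semicontinuity, and contains $K$ by Lemma 1. Since $X$ is regular and $K$ is compact, there is a closed set $D\subset G$ with $K\subset\operatorname{int}D$. For $i=(j,k)$, define the closed sets
$$N_i:=\{y\in D:|a_{jk}(y)|=\rho_j(y)=\rho(y)\le1\},\qquad N:=\{y\in X:\rho(y)\ge1\}\cup(X\setminus\operatorname{int}D).$$
Together they cover $X$. Put
$$I(y):=\{i:y\in N_i\},\qquad C(y):=\{x\in X:a_i(x)<a_i(y)\text{ for all }i\in I(y)\}.$$
The set $C(y)$ is convex, and equals $X$ when $I(y)=\emptyset$. If $i\in I(y)$ and $x\in S(y)$, then $a_i(x)<-1\le a_i(y)$. Consequently
$$(y,x]\subset C(y)\qquad\text{for all }y\in X,\ x\in S(y).\tag{2}$$

For each of the finitely many sets $I$ of the form $I(y)$, choose one such $y$ and a point $x_I\in S(y)$. Then $a_i(x_I)<-1$ for $i\in I$, so that
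$$x_{I(y)}\in C(y)\qquad\text{for all }y\in X.\tag{3}$$

**Step 2.** *If a polytope $F\subset X$ contains $L$ and all the points $x_I$, then there is $y_F\in F\cap K$ with*
$$\rho(y_F)\ge1,\qquad P(y_F)\cap C(y_F)\cap F=\emptyset.\tag{4}$$

For $y\in F$ define
$$Q(y):=\begin{cases}P(y)\cap C(y)\cap F,&y\in N,\\ C(y)\cap F,&y\notin N.\end{cases}$$
If $y\in N$, then $y\notin\operatorname{co}Q(y)$ by (P1). If $y\notin N$, then $I(y)\neq\emptyset$, so $y$ is outside the convex set $C(y)$, and again $y\notin\operatorname{co}Q(y)$. For $x\in F$, the set of $y\in F$ with $x\notin Q(y)$ is
$$\{y\in F\cap N:x\notin P(y)\}\ \cup\ \bigcup_i\{y\in F\cap N_i:a_i(x)\ge a_i(y)\},$$
which is closed by (P2). Theorem A gives $y_F\in F$ with $Q(y_F)=\emptyset$.

By (3), $y_F\in N$, which proves the second part of (4). If $y_F\notin K$, then (P4) gives $x\in L\cap S(y_F)$ such that $(y_F,x]$ meets $P(y_F)$. This segment lies in $C(y_F)\cap F$ by (2), which is impossible. Thus $y_F\in K\subset\operatorname{int}D$. Since $y_F\in N$, we obtain $\rho(y_F)\ge1$.

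**Step 3.** *Passage to the limit.*

Direct the polytopes of Step 2 by inclusion. For $i\in I(y_F)$ we have $|a_i(y_F)|=\rho(y_F)\le1$, so (4) gives $a_i(y_F)=\pm1$. There are therefore only finitely many possibilities for the set $I(y_F)$ and these values. Passing to a subnet, we may assume that
$$I(y_F)=I,\qquad a_i(y_F)=c_i\quad(i\in I),\qquad y_F\to\bar y\in K,$$
with $I$ and $c_i$ independent of $F$. Then $C(y_F)$ is a fixed set $C$. Moreover $\rho(\bar y)\ge1$, and for $i\in I$ we have $\bar y\in N_i$ and $a_i(\bar y)=c_i$. In particular, $C(\bar y)\subset C$.

Let $x\in C$. Then $(\bar y,x]\subset C$, and eventually $(\bar y,x]\subset F$. By (4), $P(y_F)\cap(\bar y,x]=\emptyset$ eventually, so (P3) gives $x\notin P(\bar y)$. Hence
$$P(\bar y)\cap C=\emptyset.$$
By (2) it follows that $\bar y\in V_P$. Since $\rho(\bar y)\ge1$, (1) shows that $\bar y\in A$ and $\rho(\bar y)>1$. But then $\bar y$ belongs to no $N_i$. So $I=\emptyset$ and $C=X$, whence $\bar y\in M\subset B$. This contradicts $A\cap B=\emptyset$. $\square$

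Conditions (P1)–(P3), and the passage from polytopes to $X$, are adapted from Brezis, Nirenberg and Stampacchia [4], who treat the unconstrained problem and use closed segments in the analogue of (P3). The use of functionals separating $y$ from $S(y)$ comes from [17], where it is credited to Aubin. Obtaining a continuum by contradicting Theorem C is the usual device of continuation theory; compare Browder [5]. The new ingredient is the construction by boxes. It makes the constraint $C(y_F)$ constant along a subnet, and for this reason no estimate is needed in Step 3.

## 3

In this section $T:X\to2^{E'}$ has nonempty weak\*-compact convex values, and
$$\varphi(y,x):=\min_{w\in T(y)}\langle w,y-x\rangle .$$
Following Brezis [3] and Browder and Hess [7], we call $T$ *pseudomonotone* if, whenever $y_\alpha\to y$ in $X$, $w_\alpha\in T(y_\alpha)$ and $\limsup\langle w_\alpha,y_\alpha-y\rangle\le0$, one has
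$$\liminf\langle w_\alpha,y_\alpha-x\rangle\ge\varphi(y,x)\qquad\text{for all }x\in X.$$
We call $T$ *radially upper semicontinuous* if, for all $x,y\in X$, the map
$$R_{y,x}(t):=\{\langle w,x-y\rangle:w\in T(y+t(x-y))\}$$
is upper semicontinuous from $[0,1]$ to $\mathbb R$. This holds if $T$ is weak\* upper semicontinuous on each segment in $X$.

It is classical that bounded single-valued pseudomonotone operators are continuous in finite dimensions; see [12, Lemma 2.6]. The next lemma obtains what we need without boundedness.

**Lemma 2.** *If $T$ is pseudomonotone and radially upper semicontinuous, then $\varphi(\cdot,x)$ is lower semicontinuous on every polytope $F\subset X$, for every $x\in X$.*

*Proof.* Let $F=\operatorname{co}\{v_1,\dots,v_m\}$ and $v_0:=x$. Fix $y\in F$ and $\varepsilon>0$. There are $\delta>0$ and a neighborhood $U$ of $y$ in $F$ such that, for $z\in U$ and $w\in T(z)$,
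$$\langle w,z-y\rangle\le\delta\quad\Longrightarrow\quad\langle w,z-v_k\rangle\ge\varphi(y,v_k)-\varepsilon\quad(0\le k\le m).\tag{5}$$
Otherwise there would be $z_n\to y$ in $F$ and $w_n\in T(z_n)$, with $\langle w_n,z_n-y\rangle\le1/n$, violating the conclusion for one fixed $k$. This would contradict pseudomonotonicity.

Choose $b>0$ with $\varphi(y,v_k)-\varepsilon\ge-b$ for all $k$. Then choose $\eta\in(0,\frac12)$ such that $2\eta b<\delta$ and $F_\eta:=y+\eta(F-y)\subset U$. Since $F$ is a polytope, $F_\eta$ is a neighborhood of $y$ in $F$.

Fix $v\in F$. For $0\le t\le\eta$ put $z_t:=y+t(v-y)$ and
$$J(t):=\{\langle w,z_t-y\rangle:w\in T(z_t)\}=tR_{y,v}(t).$$
The map $J$ is upper semicontinuous, its values are nonempty compact intervals, and $J(0)=\{0\}$.

We claim that $\delta\notin J(t)$. If $\langle w,z_t-y\rangle=\delta$ for some $w\in T(z_t)$, then (5) and convexity give $\langle w,z_t-v\rangle\ge-b$. Since $(1-t)(z_t-y)=-t(z_t-v)$, we obtain $(1-t)\delta\le tb$. This gives $\delta\le2\eta b$, a contradiction.

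Thus $[0,\eta]$ is the disjoint union of the open sets $\{t:J(t)\subset(-\infty,\delta)\}$ and $\{t:J(t)\subset(\delta,\infty)\}$. The first contains $0$, so it is the whole interval. As $v$ was arbitrary, the premise of (5) holds for all $z\in F_\eta$ and $w\in T(z)$. Taking $k=0$ gives $\varphi(z,x)\ge\varphi(y,x)-\varepsilon$ on $F_\eta$. $\square$

**Theorem 2.** *Let $X$ be a nonempty convex subset of a locally convex Hausdorff space $E$, and let $S$ be a constraint map on $X$. Let $T:X\to2^{E'}$ be pseudomonotone and radially upper semicontinuous, with nonempty weak\*-compact convex values. Suppose that $X$ is compact or, more generally, that there are a nonempty compact set $K\subset X$ and a polytope $L\subset X$ such that*
$$\text{for each }y\in X\setminus K\text{ there is }x\in L\cap S(y)\text{ with }\varphi(y,x)>0.$$
*Then $\overline V$ contains a continuum which contains both a fixed point of $S$ and a solution of the ordinary variational inequality on $X$.*

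*In particular, suppose that $V$ is closed, or merely that every fixed point of $S$ in $\overline V$ belongs to $V$. Then there are $\hat y\in X$ and $\hat w\in T(\hat y)$ such that*

*(i) $\hat y\in S(\hat y)$, and*

*(ii) $\langle\hat w,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

*Proof.* By Theorem B, for every nonempty convex $C\subset X$ and every $y\in X$,
$$\varphi(y,\cdot)\le0\text{ on }C\iff\text{some }w\in T(y)\text{ satisfies }\langle w,y-x\rangle\le0\text{ for all }x\in C.\tag{6}$$
Put $P(y):=\{x\in X:\varphi(y,x)>0\}$. Since $\varphi(y,\cdot)$ is concave and vanishes at $y$, (P1) holds. Lemma 2 gives (P2), and the hypothesis on $K$ and $L$ gives (P4).

For (P3), let $z_\alpha\to y$ in $K$ with $P(z_\alpha)\cap(y,x]=\emptyset$. By (6) there are $w_\alpha\in T(z_\alpha)$ with $\langle w_\alpha,z_\alpha-v\rangle\le0$ for all $v\in(y,x]$, and hence also for $v=y$. Pseudomonotonicity yields
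$$\varphi(y,x)\le\liminf\langle w_\alpha,z_\alpha-x\rangle\le0.$$
Thus $x\notin P(y)$.

Finally, (6) shows that $V_P\subset V$, and that each $y$ with $P(y)=\emptyset$ solves the ordinary variational inequality. Theorem 1 completes the proof. $\square$

Both main theorems of [17] follow from Theorem 2.

**Corollary 1** (Shih and Tan [17, Theorem 1]). *Let $X$ be compact and $S$ a constraint map. Let $T$ be monotone, with arbitrary nonempty values, and weak\* lower semicontinuous on each segment in $X$. If $\Sigma_1$ is open, then some $\hat y\in S(\hat y)$ satisfies $\langle w,\hat y-x\rangle\le0$ for all $w\in T(\hat y)$ and $x\in S(\hat y)$.*

*Proof.* Each $R_{y,x}$ is lower semicontinuous and monotone on $[0,1]$, hence single-valued and continuous. Any selection $\tau$ of $T$ is therefore radially continuous.

The selection is also pseudomonotone, by the following standard argument. Suppose that $y_\alpha\to y$ and $\limsup\langle\tau(y_\alpha),y_\alpha-y\rangle\le0$. For $z=y+t(x-y)$ with $0<t\le1$, monotonicity gives
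$$(1-t)\langle\tau(y_\alpha),y_\alpha-y\rangle+t\langle\tau(y_\alpha),y_\alpha-x\rangle\ge\langle\tau(z),y_\alpha-z\rangle .$$
Hence $\liminf\langle\tau(y_\alpha),y_\alpha-x\rangle\ge\langle\tau(z),y-x\rangle$, and we let $t\to0$.

By monotonicity, the set $V$ formed with $\tau$ is contained in the closed set $X\setminus\Sigma_1$. Theorem 2 thus gives a fixed point $\hat y\notin\Sigma_1$. For $x\in S(\hat y)$ we have $(\hat y,x]\subset S(\hat y)$, so $R_{\hat y,x}\ge0$ on $(0,1]$. By continuity, $R_{\hat y,x}(0)\ge0$. $\square$

**Corollary 2** (Shih and Tan [17, Theorem 3]). *Let $X$ be compact and $S$ a constraint map. Let $T$ have nonempty compact convex values and be upper semicontinuous, both for the strong topology of $E'$. If $\{y:\sup_{x\in S(y)}\varphi(y,x)>0\}$ is open, then the GQVI has a solution.*

*Proof.* By (6), the open set in question is $X\setminus V$. Radial upper semicontinuity is clear. If $y_\alpha\to y$ and $w_\alpha\in T(y_\alpha)$, then every subnet of $(w_\alpha)$ has a further subnet converging strongly to some $w\in T(y)$. Since $X$ is bounded, $\langle w_\alpha,y_\alpha-x\rangle\to\langle w,y-x\rangle$ along that subnet. So $T$ is pseudomonotone, and Theorem 2 applies. $\square$

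*Remark 1.* The inequalities in [10] include a convex function $h:E\to\mathbb R$. Theorem 2 remains true if every expression $\langle w,y-x\rangle$ is replaced by $\langle w,y-x\rangle+h(y)-h(x)$ in the definitions of $V$, $\varphi$, pseudomonotonicity and the two variational problems.

Indeed, $h$ is continuous on polytopes. The added terms therefore cancel in the limit for sequences in a polytope, and Lemma 2 is unaffected. The new $\varphi(y,\cdot)$ is concave and (6) still holds. The passage to $v=y$ in the proof of (P3) uses only continuity of $h$ on a segment. Taking $L$ to be a single point gives the results of [10] described in Section 1, without the restrictions listed there.

*Remark 2.* If $E$ is a Banach space with its weak topology, pseudomonotonicity need only be assumed for sequences. Lemma 2 uses only sequences, and every point in the weak closure of a subset of a weakly compact set is the weak limit of a sequence from that subset.

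**Example 1.** Even a norm continuous pseudomonotone operator may fail both of the alternative requirements of [10]. Let $X$ be the closed unit ball of $\ell^2$ with the weak topology, and let $e_0,e_1,\dots$ be the standard basis. Put
$$b_n:=\frac{e_n}2-\frac{e_0}n,\qquad g(y):=\sum_{n\ge4}n\max\{0,1-n\|y-b_n\|\},\qquad T(y):=y-g(y)e_0.$$
The balls of radius $1/n$ about the $b_n$ are uniformly separated, so $T$ is norm continuous. It is unbounded, since $g(b_n)=n$.

Let $y_\alpha\to y$ weakly in $X$. Then
$$\langle T(y_\alpha),y_\alpha-y\rangle=\|y_\alpha-y\|^2+\langle y,y_\alpha-y\rangle-g(y_\alpha)\langle e_0,y_\alpha-y\rangle .$$
The last summand tends to $0$ along subnets on which $g$ is bounded. Along a subnet on which $g\to\infty$, we have $y=0$ and eventually $\langle e_0,y_\alpha\rangle\le0$, so that summand is eventually nonnegative. Thus $\limsup\langle T(y_\alpha),y_\alpha-y\rangle\le0$ forces norm convergence, and $T$ is pseudomonotone.

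Now take the weakly continuous function $\theta(y):=|\langle e_0,y\rangle|$. We have $b_n\to0$ weakly and $\theta(b_n)T(b_n)\to-e_0$ in norm. Hence
$$\langle\theta(b_n)T(b_n),b_n\rangle\to0,\qquad\langle\theta(b_n)T(b_n),b_n+e_0\rangle\to-1,$$
whereas $\theta(0)T(0)=0$. So $\theta T$ is not pseudomonotone.

**Example 2.** In the first assertion of Theorem 2, $\overline V$ cannot be replaced by $V$, even for monotone $T$ and Lipschitz $S$ in $\mathbb R^3$. Let
$$X:=\{(s,r,t):s^2\le r\le1,\ 0\le t\le1\}.$$
Put $\sigma:=s^2/r$ for $r>0$ and $\sigma:=0$ for $r=0$. The function
$$f:=t+8\max\Big\{0,\sigma-\frac{1+t}4\Big\}^2$$
is convex on $X$. Define $T:=\nabla f$ where $r>0$, and $T:=(0,0,1)$ where $r=0$. Every value of $T$ is a subgradient of $f$ on $X$, so $T$ is monotone. It is continuous on each segment, because $\sigma\to0$ along any segment approaching the edge $r=0$.

Let $S(s,r,t):=\{(a,a^2)\}\times[0,1]$, where $a:=\max\{\frac12-t,0\}$. The fixed points of $S$ are the points $(a,a^2,t)$. At such a point with $t<\frac12$, the third coordinate of $T$ is $t-2<0$, so (ii) would require $t=1$. If $t\ge\frac12$, that coordinate is $1$, so (ii) would require $t=0$. Hence there is no solution.

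## 4

We now allow $T$ to have arbitrary nonempty values. It is *quasimonotone* if, for all $x,y\in X$, $u\in T(x)$ and $w\in T(y)$,
$$\langle u,y-x\rangle>0\quad\Longrightarrow\quad\langle w,y-x\rangle\ge0.$$
As in [17, Theorem 1], we seek the inequality for every element of $T(y)$. Accordingly, put
$$V^*:=\{y\in X:\langle w,y-x\rangle\le0\text{ for all }w\in T(y),\ x\in S(y)\},$$
and let $X^*$ denote the corresponding set for $S\equiv X$. Thus $X^*\subset V^*$. We also write
$$P_0(y):=\{x\in X:\langle u,y-x\rangle>0\text{ for some }u\in T(x)\},\qquad Z:=\{y\in X:y\in\operatorname{co}P_0(y)\}.$$
Each set $\{y:x\in P_0(y)\}$ is open, and $\Sigma_1=\{y:P_0(y)\cap S(y)\neq\emptyset\}$.

**Theorem 3.** *Let $S$ be a constraint map on $X$. Let $T$ be quasimonotone, with nonempty values, and weak\* lower semicontinuous on each segment in $X$. Suppose that $X$ is compact or, more generally, that there are a nonempty compact set $K\subset X$ and a polytope $L\subset X$ such that, for each $y\in X\setminus K$, some $x\in L\cap S(y)$ and $w\in T(y)$ satisfy $\langle w,y-x\rangle>0$.*

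*Then $\overline{V^*}$ contains a continuum which contains both a fixed point of $S$ and a point of $\overline{X^*}$. In particular, if every fixed point of $S$ in $\overline{V^*}$ belongs to $V^*$, there is $\hat y\in X$ such that*

*(i) $\hat y\in S(\hat y)$, and*

*(ii) $\langle w,\hat y-x\rangle\le0$ for all $w\in T(\hat y)$ and $x\in S(\hat y)$.*

*Proof.* Lower semicontinuity on segments gives the implication
$$\langle w,y-x\rangle>0\text{ for some }w\in T(y)\ \Longrightarrow\ y+t(x-y)\in P_0(y)\text{ for all small }t>0.\tag{7}$$

**Step 1.** *$Z\subset X^*$.*

Let $y=\sum_i\lambda_ix_i$ be a convex combination, with $u_i\in T(x_i)$ and $\langle u_i,y-x_i\rangle>0$. Fix $v\in X$ and put $z:=y+t(v-y)$. For small $t>0$ we have $\langle u_i,z-x_i\rangle>0$ for all $i$. Quasimonotonicity gives $\langle u,z-x_i\rangle\ge0$ for every $u\in T(z)$. Summing with weights $\lambda_i$ gives $\langle u,z-y\rangle\ge0$, so $z\notin P_0(y)$. By (7), $\langle w,y-v\rangle\le0$ for all $w\in T(y)$.

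**Step 2.** *Application of Theorem 1.*

Define $P(y):=P_0(y)$ for $y\notin\overline Z$, and $P(y):=\emptyset$ for $y\in\overline Z$. Then (P1) holds. Each set $\{y:x\in P(y)\}$ is open in $X$, which gives (P2) and (P3). Since $Z\subset V^*\subset K$, we have $\overline Z\subset K$, and (P4) follows from (7).

By (7) and Step 1,
$$V_P\subset V^*\cup\overline Z\subset\overline{V^*},\qquad\{y:P(y)=\emptyset\}\subset X^*\cup\overline Z\subset\overline{X^*}.$$
Theorem 1 now gives the assertion. $\square$

Implication (7) is Minty's familiar argument, used in the second step of the proof of [17, Theorem 1]. Step 1 is the observation by which Aussel and Hadjisavvas [2] solved the ordinary quasimonotone inequality.

The last theorem determines how far monotonicity can be relaxed if one retains the hypothesis that $\Sigma_1$ is open. It assumes lower semicontinuity of $T$ on all of $X$. We leave open whether lower semicontinuity on segments would suffice for (a) to imply (b).

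**Theorem 4.** *Let $X$ be compact, and let $T:X\to2^{E'}$ have nonempty values and be lower semicontinuous from $X$ to the weak\* topology. The following are equivalent:*

*(a) $T$ is quasimonotone;*

*(b) every constraint map $S$ for which $\Sigma_1$ is open has a fixed point in $V^*$.*

*Proof.* Assume (a), and let $\Sigma_1$ be open. For the map $P$ in the preceding proof, $V_P$ is contained in the closed set $(X\setminus\Sigma_1)\cup\overline Z$. By Theorem 1, this set contains a fixed point $\hat y$ of $S$. If $\hat y\notin\Sigma_1$, then (7) and convexity of $S(\hat y)$ give $\hat y\in V^*$. It remains to show that $\overline Z\subset X^*$.

Let $y\in Z$ and $w\in T(y)$. Write $y=\sum_i\lambda_ix_i$ as in Step 1 above, with all $\lambda_i>0$. The numbers $\langle w,y-x_i\rangle$ are nonnegative and have weighted sum zero, so $\langle w,y-x_1\rangle=0$.

Suppose that $\langle w,v-y\rangle>0$ for some $v\in X$, and put $z_t:=x_1+t(v-x_1)$ for $0<t\le1$. Then $\langle w,z_t-y\rangle>0$, so
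$$\langle u,z_t-y\rangle\ge0\qquad\text{for all }u\in T(z_t).$$
Choose $b,c>0$ with $\langle u_1,y-x_1\rangle>c$ and $|\langle u_1,v-x_1\rangle|<b$. By lower semicontinuity, for all small $t$ some $u\in T(z_t)$ satisfies the same two inequalities. Then $\langle u,y-z_t\rangle>c-tb>0$ for small $t$, a contradiction.

Together with $Z\subset X^*$, this shows that every $w\in T(y)$ vanishes on $X-X$. The set of points $y$ with this property is closed, by lower semicontinuity, and is contained in $X^*$. Hence $\overline Z\subset X^*$, and (b) follows.

Conversely, suppose that (a) fails. There are $x_1,x_2\in X$ and $u_i\in T(x_i)$ with
$$\langle u_1,x_2-x_1\rangle>0>\langle u_2,x_2-x_1\rangle.$$
By lower semicontinuity at $x_1$, there are a point $z$ strictly between $x_1$ and $x_2$ and some $w\in T(z)$ with $\langle w,z-x_1\rangle>0$. Consider the disjoint open sets
$$G_1:=\{y\in X:\langle u_1,y-z\rangle<0,\ \langle u_2,y-x_2\rangle>0\},\qquad G_2:=\{y\in X:\langle u_1,y-z\rangle>0\}.$$
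Define $S(y):=\{x_2\}$ on $G_1$, $S(y):=\{x_1\}$ on $G_2$, and $S(y):=[x_1,x_2]$ elsewhere. This is a constraint map.

We have $x_2\in P_0(y)$ on $G_1$ and $x_1\in P_0(y)$ on $G_2$. Therefore
$$\Sigma_1=\{y\in X:P_0(y)\cap[x_1,x_2]\neq\emptyset\},$$
which is open. Since $[x_1,z)\subset G_1$ and $(z,x_2]\subset G_2$, the only fixed point of $S$ is $z$. But $x_1\in S(z)$ and $\langle w,z-x_1\rangle>0$, so $z\notin V^*$. Thus (b) fails. $\square$
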